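\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}

\title[Strong convergence of the multiobjective proximal algorithm]{A Vector \L ojasiewicz--Simon Inequality and Strong Convergence of the Multiobjective Proximal Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the vectorial proximal point algorithm for nonconvex multiobjective problems in Hilbert spaces. Bento, Cruz Neto, Lopes, Mordukhovich and Silva Filho \cite{source} state that its weak cluster points are Pareto critical for all locally Lipschitz objectives. We show that this fails in infinite dimensions, and we prove corrected versions with sharp conditions on the proximal parameters. We then establish a \L ojasiewicz--Simon inequality for finitely many nonsmooth functionals that is uniform in the weights and needs no constraint qualification. For analytic composite problems with Fredholm Lagrangian Hessians and a compactness property of type $(S_+)$, it follows that a sequence of iterates with one weak cluster point has finite length and converges in norm, whatever the proximal parameters are.
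\end{abstract}

\maketitle

\section{Introduction}

In multiobjective optimization several criteria compete, and one looks for points at which they cannot all be improved together. Given $F=(f_1,\dots,f_m)$ on a closed convex subset $\Omega$ of a Hilbert space $\HH$, the \emph{proximal point algorithm} (PPA) of Bonnel, Iusem and Svaiter \cite{BIS} takes as $x^{k+1}$ a weak Pareto point of
\[
F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\varepsilon^k\quad\text{on}\quad\Omega_k:=\{x\in\Omega: F(x)\preceq F(x^k)\}.
\]
Here $\lambda_k>0$, and $\varepsilon^k$ is a unit vector with positive entries. Weak convergence of the iterates is proved in \cite{BIS} for convex problems.

Quasiconvex and lower-$C^1$ objectives are treated in \cite{APO} and \cite{BFS}, respectively. For locally Lipschitz objectives on $\R^n$, Bento et al.\ \cite{B18} prove that cluster points are Pareto critical. The main theorem of \cite{source} (Theorem~5 of the arXiv version, to which we refer throughout) asserts the same for \emph{weak} cluster points in Hilbert spaces, provided that $0<a\le\lambda_k\le b$ and $\varepsilon^k_i\ge c>0$. Directionally Lipschitzian data are considered in the sequel \cite{sequel}.

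For a single nonconvex objective, convergence of the entire sequence is usually derived from the \L ojasiewicz inequality \cite{AB,BDL,Kur}. Simon \cite{Simon} extended this inequality to analytic functionals with a Fredholm Hessian; see also Chill \cite{Chill} and, for regular constraints, Rupp \cite{Rupp}. Applications to the scalar PPA in Hilbert spaces are given in \cite{BDLM,MP}. These results do not cover the vectorial PPA, because its implicit weights change at every step and may tend to zero. One needs an inequality that is uniform in the weights, although both the critical points and the kernel of the Hessian move with them.

The aim of this paper is to correct the main theorem of \cite{source} and then to strengthen its conclusion.
\begin{itemize}
\item Example~\ref{ex} shows that the theorem is false as stated, even for one coercive, Lipschitz, weakly sequentially lower semicontinuous objective. Some additional hypothesis is thus unavoidable.
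\item Theorem~\ref{thm:cluster} recovers its conclusion in four situations, with no lower bounds on $\lambda_k$ or $\varepsilon^k_i$. In finite dimensions it requires only $\sum1/\lambda_k=\infty$, which is also necessary.
\item Theorem~\ref{thm:main}, our main result, replaces weak subsequential convergence by \emph{finite length and norm convergence of the entire sequence} for a class of nonsmooth, nonconvex, constrained problems in Hilbert spaces. It rests on the vector \L ojasiewicz--Simon inequality of Theorem~\ref{thm:LS}.
\end{itemize}
The novelty claimed for the last two theorems is their infinite-dimensional content. The key step is Lemma~\ref{lem:red}, where the Lyapunov--Schmidt reduction of \cite{Simon,Chill} is performed with the multipliers as additional variables. Integration along definable curves follows the pattern of Kurdyka \cite{Kur}. Estimating length through distances between sublevel sets comes from \cite{BDLM}; see also \cite{DD}.

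Section~\ref{sec2} collects the tools and proves the gradient inequality. Section~\ref{sec3} describes the algorithm and its basic estimates. Section~\ref{sec4} contains the convergence results and the examples.

\section{Multiobjective optimization and generalized differentiation}\label{sec2}

Throughout, $\HH$ is a real Hilbert space, $\Omega\subset\HH$ is nonempty, closed and convex with normal cone $N(\cdot\,;\Omega)$, and $F:\HH\to\R^m$ is locally Lipschitz. Put $\I:=\{1,\dots,m\}$ and $t_+:=\max\{t,0\}$. The unit simplex is denoted by $\Delta$, and $B[x,r]$ is a closed ball. The relations $\preceq$ and $\prec$ are componentwise. A point $\bar x\in\Omega$ is a \emph{weak Pareto point} if no $x\in\Omega$ satisfies $F(x)\prec F(\bar x)$. Cluster points are limits of subsequences. The letter $C$ denotes positive constants that may change from line to line.

We write $\partial^M$ and $\partial^C$ for the limiting and Clarke subdifferentials.

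\begin{proposition}\label{prop:calc}
Let $f$, $g$ and $\psi_1,\dots,\psi_m$ be locally Lipschitz.
\begin{itemize}
\item[(a)] The set $\partial^Mf(x)$ is nonempty and lies in $\partial^Cf(x)$, which is bounded by the local Lipschitz constant. If $z^j\to z$ in norm and $\partial^Mf(z^j)\ni u^j\wto u$, then $u\in\partial^Mf(z)$.
\item[(b)] If $z$ is a local minimizer of $\max_i\psi_i+s\|\cdot-z\|$ on $\Omega$, then $\|\sum_i\mu_iu_i+\omega\|\le s$ for some $\mu\in\Delta$, $u_i\in\partial^M\psi_i(z)$ and $\omega\in N(z;\Omega)$.
\item[(c)] If $A:\HH\to\R^N$ and $\chi:\R\to\R$ are $C^1$ near the relevant points, then $\partial^C(g\circ A)(x)\subset A'(x)^*\partial^Cg(A(x))$ and $\partial^C(\chi\circ f)(x)=\chi'(f(x))\partial^Cf(x)$.
\item[(d)] {\rm(Ekeland)} Let $\psi\ge0$ be continuous on a closed set $X\subset\HH$, and let $x\in X$ and $s>0$. Then some $z\in X$ with $s\|z-x\|\le\psi(x)$ minimizes $\psi+s\|\cdot-z\|$ on $X$.
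\end{itemize}
\end{proposition}
\begin{proof}
In \cite{Mor}, see Corollary~1.81 and Theorems~3.57 and 3.60 for (a), Proposition~1.114 and Theorems~3.36 and 3.46 for (b), and Theorem~2.26 for (d). For (c), see \cite[Theorems~2.3.9 and 2.3.10]{Clarke}.
\end{proof}

For $z\in\Omega$ define
\begin{equation}\label{sigma}
\sigma(z):=\min\Big\{\Big\|\sum_{i\in\I}\mu_iu_i+\omega\Big\|:\ \mu\in\Delta,\ u_i\in\partial^Mf_i(z),\ \omega\in N(z;\Omega)\Big\}.
\end{equation}
The minimum is attained, by Proposition~\ref{prop:calc}(a) and weak compactness.

\begin{definition}
A point $\bar x\in\Omega$ is \emph{Pareto critical} if $\sigma(\bar x)=0$. Any $\mu$ giving the value zero in \eqref{sigma} is then called a \emph{multiplier} at $\bar x$.
\end{definition}

At such a point, each $x\in\Omega$ admits $i\in\I$ and $u_i\in\partial^Mf_i(\bar x)$ with $\langle u_i,x-\bar x\rangle\ge0$. This is the form of criticality used in the proofs of \cite{source}.

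The closedness property in Proposition~\ref{prop:calc}(a) is stated in \cite[Theorem~2]{source} for weakly convergent $z^j$, where it is no longer true. Its classical substitutes are the following; cf.\ \cite{BH}.

\begin{definition}
Let $f$ be Lipschitz on bounded sets. Consider sequences with
\[
z^j\wto z,\qquad\partial^Mf(z^j)\ni u^j\wto u,\qquad\limsup_j\langle u^j,z^j-z\rangle\le0.
\]
We call $\partial^Mf$ \emph{pseudomonotone} if these conditions imply $u\in\partial^Mf(z)$ and $\langle u^j,z^j-z\rangle\to0$. It is \emph{of type $(S_+)$} if they imply $z^j\to z$.
\end{definition}

Type $(S_+)$ implies pseudomonotonicity, and it is automatic in finite dimensions. Call a map \emph{completely continuous} if it sends weakly convergent sequences to norm convergent ones. Suppose that $f$ is the sum of a convex function that is Lipschitz on bounded sets and a $C^1$ function with completely continuous gradient. Then the subgradient inequality shows that $\partial^Mf$ is pseudomonotone, and of type $(S_+)$ when the convex part is strongly convex.

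\begin{lemma}\label{lem:limit}
Let $\Omega\ni z^j\wto\bar x$ and $\sigma(z^j)\to0$, and let weights $\mu^j$ realizing $\sigma(z^j)$ converge to $\mu$. Suppose that $z^j\to\bar x$, or that all $\partial^Mf_i$ are pseudomonotone. Then $\mu$ is a multiplier at $\bar x$. If moreover $\mu_i>0$ for some $i$ with $\partial^Mf_i$ of type $(S_+)$, then a subsequence of $\{z^j\}$ converges in norm.
\end{lemma}
\begin{proof}
Let $u_i^j$ be the corresponding subgradients, so that
\[
\sum_i\mu_i^j\langle u_i^j,x-z^j\rangle\ge-\sigma(z^j)\|x-z^j\|,\qquad x\in\Omega.
\]
Along a subsequence, $u_i^j\wto u_i$ and $\langle u_i^j,z^j-\bar x\rangle\to\gamma_i$. Under either hypothesis $\gamma_i\ge0$, and $u_i\in\partial^Mf_i(\bar x)$ if $\gamma_i=0$. In the limit,
\[
\sum_i\mu_i\langle u_i,x-\bar x\rangle\ge\sum_i\mu_i\gamma_i,\qquad x\in\Omega.
\]
Taking $x=\bar x$ shows that $\gamma_i=0$ whenever $\mu_i>0$. Both assertions follow.
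\end{proof}

From now on, \emph{definable} means globally subanalytic. Semialgebraic sets, bounded subanalytic sets and restrictions of analytic functions to compact balls are definable, and so is anything described from them by a first-order formula. A \emph{curve} is a definable map on an interval $(0,t_0)$, which we shrink freely.

\begin{proposition}\label{prop:tame}
The following hold.
\begin{itemize}
\item[(a)] A definable family of nonempty sets has a definable selection.
\item[(b)] Near $0$, a curve is $C^1$ and has monotone components. In particular, the derivative of a bounded curve is integrable near $0$.
\item[(c)] A real-valued curve tending to $0$ as $t\downarrow0$ is $O(t^\alpha)$ for some $\alpha>0$.
\item[(d)] If $g:\R^N\to\R$ is locally Lipschitz and definable, then $\partial^Cg$ has definable graph. Along any $C^1$ curve $a$, for almost every $t$ we have $(g\circ a)'(t)=\langle\zeta,\dot a(t)\rangle$ for all $\zeta\in\partial^Cg(a(t))$.
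\end{itemize}
\end{proposition}
\begin{proof}
See \cite{vdDM} for (a)--(c). For (d), see \cite{BDLS} and \cite[Theorem~5.8]{DDKL}.
\end{proof}

We now introduce the class of problems covered by the main theorem.

\begin{definition}\label{def:FA}
The pair $(F,\Omega)$ is \emph{Fredholm-analytic} at $\bar x\in\Omega$ if there are a real analytic map $A$ from a neighborhood $U$ of $\bar x$ to some $\R^N$, locally Lipschitz definable functions $g_0\ge0,g_1,\dots,g_m$ on $\R^N$, and a closed convex cone $K\subset\R^N$ such that:
\begin{itemize}
\item[(F1)] $f_i=g_i\circ A$ on $U$ for $i\in\I$, and $\Omega\cap U$ is the zero set of $f_0:=g_0\circ A$;
\item[(F2)] $\partial^Cg_i(A(x))\subset K$ for $x\in U$ and $0\le i\le m$;
\item[(F3)] the Hessian of $\langle\nu,A(\cdot)\rangle$ at $\bar x$ is a Fredholm operator for every $\nu\in K\setminus\{0\}$ with $A'(\bar x)^*\nu=0$.
\end{itemize}
\end{definition}

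For analytic $F$ and $\Omega=\HH$, take $A=F$, $g_0=0$ and $K=\R^m_+$. Then (F3) says that $\sum_i\mu_i\nabla^2f_i(\bar x)$ is Fredholm for every multiplier $\mu$. For $m=1$ this is the usual hypothesis of the \L ojasiewicz--Simon inequality.

The next lemma encloses the almost critical pairs of $A$ in a definable set on which one can integrate.

\begin{lemma}\label{lem:red}
Let $A$ be analytic near $\bar x$ and satisfy {\rm(F3)}. Then there are $r>0$ and a definable set $\mathcal B\subset\R^N\times\R^N$, with bounded first projection, such that:
\begin{itemize}
\item[(i)] $(A(x),\xi)\in\mathcal B$ whenever $x\in B[\bar x,r]$, $\xi\in K$ and $\|A'(x)^*\xi\|\le1$;
\item[(ii)] for every curve $(a,\xi)$ in $\mathcal B$, the function $\langle\xi,\dot a\rangle$ is integrable near $0$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $\bar x=0$ and $K\ne\{0\}$. A curve in a finite union of definable sets stays in one of them near $0$, so (ii) is preserved by finite unions. By compactness, it therefore suffices to treat $\xi=\kappa\nu$, where $\kappa\ge0$ and $\nu$ is close to a given unit vector $\bar\nu\in K$.

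If $A'(0)^*\bar\nu\ne0$, then $\|A'(x)^*\xi\|\le1$ bounds $\kappa$ for $(x,\nu)$ near $(0,\bar\nu)$. In this case a product of two balls serves as $\mathcal B$.

Suppose that $A'(0)^*\bar\nu=0$, and let $T$ be the Hessian of $\langle\bar\nu,A(\cdot)\rangle$ at $0$. Since $T$ is self-adjoint and Fredholm, $V:=\ker T$ is finite-dimensional and $T$ is an isomorphism of $W:=V^\perp$. Let $\Pi$ be the orthogonal projection onto $W$. The analytic implicit function theorem \cite[\S15]{Deim} gives an analytic $W$-valued map $\hat w$, defined near $(0,\bar\nu)\in V\times\R^N$, with $\hat w(0,\bar\nu)=0$ and
\[
\Pi A'(\hat x)^*\nu=0,\qquad\text{where }\hat x:=v+\hat w(v,\nu).
\]
The function $\varphi(v,\nu):=\langle\nu,A(\hat x)\rangle$ is analytic in finitely many variables, and the last equation gives
\[
\nabla_v\varphi=A'(\hat x)^*\nu,\qquad\nabla_\nu\varphi=A(\hat x).
\]

Take $x=v+w$ near $0$ and $\nu$ near $\bar\nu$. Put $a:=A(x)$ and $\delta:=\|A'(x)^*\nu\|$. The $w$-derivative of $\Pi A'(v+w)^*\nu$ is close to $T|_W$, so the mean value inequality yields $\|x-\hat x\|\le C\delta$. Hence, with $e:=\varphi(v,\nu)-\langle\nu,a\rangle$ and a fixed constant $C_0$,
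\[
\|\nabla_v\varphi\|\le C_0\delta,\qquad\|\nabla_\nu\varphi-a\|\le C_0\delta,\qquad|e|^{1/2}\le C_0\delta.
\]
The third estimate is Taylor's formula at $\hat x$, whose linear term vanishes because $x-\hat x\in W$.

Now regard $a,v,\nu$ as independent variables in small closed balls about $A(0),0,\bar\nu$. Let $\mathcal B$ consist of all pairs $(a,\kappa\nu)$ such that $\kappa\ge0$ and, for some $v$,
\[
\kappa\|\nabla_v\varphi\|\le C_0,\qquad\kappa\|\nabla_\nu\varphi-a\|\le C_0,\qquad\kappa|e|^{1/2}\le C_0.
\]
This set is definable. It satisfies (i) for small $r$, since $\kappa\delta\le1$ there.

By Proposition~\ref{prop:tame}(a), a curve in $\mathcal B$ lifts to a curve $(a,v,\nu,\kappa)$. Differentiating $e$ along it gives
\[
\langle\xi,\dot a\rangle=\kappa\langle\nabla_v\varphi,\dot v\rangle+\kappa\langle\nabla_\nu\varphi-a,\dot\nu\rangle-\kappa\dot e.
\]
Near $0$, the function $e$ vanishes either identically or nowhere. In both cases
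\[
|\langle\xi,\dot a\rangle|\le C_0\Big(\|\dot v\|+\|\dot\nu\|+2\Big|\frac{d}{dt}|e|^{1/2}\Big|\Big).
\]
As $v$, $\nu$ and $|e|^{1/2}$ are bounded curves, (ii) follows.
\end{proof}

\begin{theorem}[Vector \L ojasiewicz--Simon inequality]\label{thm:LS}
Let $(F,\Omega)$ be Fredholm-analytic at $\bar x$, and put $h_i:=f_i-f_i(\bar x)$ for $0\le i\le m$. There are $c,r>0$ and $\theta\in[1/2,1)$ such that
\begin{equation}\label{LS}
\Big\|\sum_{i\in J}\mu_iu_i\Big\|\ \ge\ c\sum_{i\in J}\mu_i\,h_i(x)^\theta
\end{equation}
whenever $x\in B[\bar x,r]$, $J\subset\{0,\dots,m\}$, and $h_i(x)\ge0$, $\mu_i\ge0$, $u_i\in\partial^Cf_i(x)$ for all $i\in J$.
\end{theorem}
\begin{proof}
There are finitely many sets $J$, and $|h_i|\le1$ near $\bar x$, so we may fix $J$. Let $\mathcal Y$ be the set of pairs $(y,\mu)\in\R^J_+\times\R^J_+$ for which there exist $a\in\R^N$ and $\zeta_i\in\partial^Cg_i(a)$ with
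\[
y_i=g_i(a)-f_i(\bar x)\quad(i\in J),\qquad\Big(a,\sum_{i\in J}\mu_i\zeta_i\Big)\in\mathcal B.
\]
This set is definable, and $y$ is bounded on it. We proceed in four steps.

\emph{Step}~1 (\emph{curves in $\mathcal Y$}). Consider a curve in $\mathcal Y$ such that $\mu_i$ is bounded near $0$ for each $i$ with $y_i(0+)>0$. We claim that $\mu_iy_i\to0$ for each $i$ with $y_i(0+)=0$.

Select $a$ and $\zeta_i$ definably along the curve. By Proposition~\ref{prop:tame}(d) and Lemma~\ref{lem:red}(ii), the sum $\sum_i\mu_i\dot y_i$ is integrable near $0$. Its terms with $y_i(0+)>0$ are integrable by assumption. The other terms are nonnegative, because a nonnegative monotone function with limit $0$ at $0$ is nondecreasing. Thus every term is integrable. If the claim failed for some $i$, we would have $\mu_iy_i\ge c'>0$ near $0$. Then $\mu_i\dot y_i\ge c'\dot y_i/y_i$, which is not integrable.

\emph{Step}~2 (\emph{a first bound}). There is $\eta>0$ such that $\langle\mu,y\rangle\le1$ on
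\[
\mathcal Y_\eta:=\{(y,\mu)\in\mathcal Y:\|y\|\le\eta\}.
\]
Otherwise we could select a curve in $\mathcal Y$ with $\|y(t)\|\le t$ and $\langle\mu(t),y(t)\rangle>1$, contrary to Step~1.

\emph{Step}~3 (\emph{separating the objectives}). For $i\in J$ and $t>0$, let $\beta_i(t)$ be the supremum of $\mu_iy_i$ over the points of $\mathcal Y_\eta$ with $y_i\le t$, where $\sup\emptyset:=0$. This function is definable, nondecreasing and at most $1$. If $\beta_i(0+)>0$, select a curve in $\mathcal Y_\eta$ with $y_i(t)\le t$ and $\mu_iy_i\ge\beta_i(0+)/2$. Since $\mu_jy_j\le1$ for every $j$, Step~1 applies and gives a contradiction.

Hence $\beta_i(t)\le Ct^{1-\theta}$ for all $t>0$ and $i\in J$, with some $\theta\in[1/2,1)$. Consequently $\mu_iy_i^\theta\le C$ on $\mathcal Y_\eta$.

\emph{Step}~4 (\emph{return to $\HH$}). Take $x,\mu_i,u_i$ as in the statement, with $r$ small. By Proposition~\ref{prop:calc}(c), $u_i=A'(x)^*\zeta_i$ with $\zeta_i\in\partial^Cg_i(A(x))$. By (F2), $\sum_i\mu_i\zeta_i\in K$. If $\|\sum_i\mu_iu_i\|\le1$, then Lemma~\ref{lem:red}(i) shows that $((h_i(x))_{i\in J},\mu)\in\mathcal Y_\eta$, and so $\sum_i\mu_ih_i(x)^\theta\le C$. Homogeneity in $\mu$ gives \eqref{LS}.
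\end{proof}

We will use this inequality in the form of an error bound. Put $\alpha:=1-\theta$.

\begin{corollary}\label{cor:EB}
In the setting of Theorem~\ref{thm:LS}, there are $C_1,r_1>0$ such that
\[
\dist\big(x,\{z\in\Omega:F(z)\preceq y\}\big)\le C_1\max_{i\in\I}\big\{h_i(x)^\alpha-(y_i-f_i(\bar x))^\alpha\big\}
\]
whenever $x\in\Omega\cap B[\bar x,r_1]$ and $F(\bar x)\preceq y\preceq F(x)$.
\end{corollary}
\begin{proof}
Put $t_0:=0$ and $t_i:=(y_i-f_i(\bar x))^\alpha$ for $i\in\I$. On $B[\bar x,r]$ define
\[
\psi(z):=\max_{0\le i\le m}\big\{h_i(z)_+^\alpha-t_i\big\}\ge0.
\]
Every zero $z$ of $\psi$ satisfies $z\in\Omega$ and $F(z)\preceq y$, and $\psi(x)$ is the maximum in the statement. Ekeland's principle with $s:=c\alpha/2$ gives a minimizer $z$ of $\psi+s\|\cdot-z\|$ with $\|z-x\|\le\psi(x)/s$. Since $\psi(x)\le\max_ih_i(x)^\alpha$, the point $z$ is interior to the ball when $r_1$ is small, uniformly in $y$.

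Suppose that $\psi(z)>0$, and let $J$ be the set of indices active at $z$. Then $h_i(z)>0$ for $i\in J$, and near $z$ the function $\psi$ is the maximum of the Lipschitz functions $h_i^\alpha-t_i$, $i\in J$. Proposition~\ref{prop:calc}(b),(c) gives convex weights $\mu_i$ and subgradients $u_i\in\partial^Cf_i(z)$ with
\[
\Big\|\sum_{i\in J}\alpha\mu_ih_i(z)^{-\theta}u_i\Big\|\le s.
\]
By \eqref{LS}, the left-hand side is at least $c\alpha=2s$. This contradiction shows that $\psi(z)=0$, and we take $C_1:=1/s$.
\end{proof}

Neither of the last two proofs uses the convexity of $\Omega$ or a constraint qualification.

\section{The proximal point algorithm}\label{sec3}

\subsection{The algorithm}
Let $\lambda_k>0$ and $\varepsilon^k\succ0$ with $\|\varepsilon^k\|=1$ be arbitrary.

\medskip
\noindent\textbf{Algorithm (vectorial PPA)}\\
\emph{Initialization}: Pick $x^0\in\Omega$.\\
\emph{Iterative step}: With $\Omega_k:=\{x\in\Omega:F(x)\preceq F(x^k)\}$, let $x^{k+1}$ be any weak Pareto point of $F+\frac{\lambda_k}{2}\|\cdot-x^k\|^2\varepsilon^k$ on $\Omega_k$.
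\medskip

In \cite{source} the method is halted when it meets a Pareto critical point. Nothing remains to be proved in that case, so we consider infinite sequences produced by the iterative step. The step can always be carried out if the $f_i$ are weakly sequentially lower semicontinuous and bounded below on $\Omega$: minimize the sum of the regularized components over $\Omega_k$.

\subsection{Basic estimates}
Write
\[
d_k:=\|x^{k+1}-x^k\|,\qquad\phi_k:=\max_{i\in\I}\{f_i-f_i(x^{k+1})\},\qquad\eta_k:=\phi_k(x^k)\ge0.
\]
The sequence $\{F(x^k)\}$ is nonincreasing. If it is bounded below, then $\sum\eta_k<\infty$.

\begin{proposition}\label{prop:basic}
For every $k$ we have
\begin{gather}
d_k=\dist(x^k,\Omega_{k+1}),\label{proj}\\
\phi_k(x)\ge-\frac{\lambda_k}{2}\big(\|x-x^k\|^2-d_k^2\big)_+\quad\text{for all }x\in\Omega,\label{minor}\\
\sigma(x^{k+1})\le\lambda_kd_k.\label{slope}
\end{gather}
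\end{proposition}
\begin{proof}
A point of $\Omega_{k+1}\subset\Omega_k$ closer to $x^k$ than $x^{k+1}$ would strictly improve every component of the subproblem. This proves \eqref{proj}.

If $x\in\Omega\setminus\Omega_k$, then $\phi_k(x)>0$. If $x\in\Omega_k$, weak Pareto optimality gives an index $i$ with
\[
f_i(x)-f_i(x^{k+1})\ge-\frac{\lambda_k\varepsilon_i^k}{2}\big(\|x-x^k\|^2-d_k^2\big).
\]
Since $0<\varepsilon^k_i\le1$, we obtain \eqref{minor}.

Finally, $\|x-x^k\|^2-d_k^2\le2d_k\|x-x^{k+1}\|+\|x-x^{k+1}\|^2$. Thus $x^{k+1}$ is a local minimizer of $\phi_k+s\|\cdot-x^{k+1}\|$ on $\Omega$ for each $s>\lambda_kd_k$, and Proposition~\ref{prop:calc}(b) gives \eqref{slope}.
\end{proof}

The following alternative holds for all locally Lipschitz objectives and all parameters.

\begin{proposition}\label{prop:alt}
If $\{F(x^k)\}$ is bounded below, then at least one of the following holds:
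\begin{itemize}
\item[(i)] there are $z^k\in\Omega$ with $\|z^k-x^k\|\to0$ and $\sigma(z^k)\to0$;
\item[(ii)] $\sum d_k<\infty$ and $\sum1/\lambda_k<\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
If (i) fails, there is $s>0$ such that $\inf_{z\in\Omega}\{\|z-x^l\|+\sigma(z)\}>2s$ for infinitely many $l$. Fix such an $l$ with $\sum_{k\ge l}\eta_k\le s^2$. Then $\sigma>s$ on $\Omega\cap B[x^l,s]$.

We show by induction that $d_k\le\eta_k/s$ for $k\ge l$. Ekeland's principle gives a minimizer $z$ of $(\phi_k)_++s\|\cdot-z\|$ on $\Omega$ with $\|z-x^k\|\le\eta_k/s$. By the induction hypothesis, $\|z-x^l\|\le\sum_{j=l}^k\eta_j/s\le s$. If $\phi_k(z)>0$, Proposition~\ref{prop:calc}(b) would give $\sigma(z)\le s$. Hence $z\in\Omega_{k+1}$, and \eqref{proj} yields $d_k\le\eta_k/s$.

Thus $\sum d_k<\infty$, and $x^{k+1}\in B[x^l,s]$ for $k\ge l$. By \eqref{slope}, $1/\lambda_k\le d_k/s$ for these $k$, which proves (ii).
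\end{proof}

\section{Convergence analysis}\label{sec4}

\subsection{Locally Lipschitz case}

We begin with the corrected form of \cite[Theorem~5]{source}.

\begin{theorem}\label{thm:cluster}
Let $\sum1/\lambda_k=\infty$. A weak cluster point $\bar x$ of $\{x^k\}$ is Pareto critical in each of the following cases:
\begin{itemize}
\item[(a)] $\bar x$ is a norm cluster point;
\item[(b)] all $\partial^Mf_i$ are pseudomonotone;
\item[(c)] $\limsup\lambda_k\le\rho<\infty$, and all the functions $f_i-\frac\rho2\|\cdot\|^2$ are weakly sequentially lower semicontinuous;
\item[(d)] all $f_i$ are quasiconvex.
\end{itemize}
\end{theorem}
\begin{proof}
In cases (a) and (b), the monotone sequence $\{F(x^k)\}$ has a bounded subsequence and is therefore bounded. Alternative (i) of Proposition~\ref{prop:alt} holds, and Lemma~\ref{lem:limit} applies to a subsequence of $\{z^k\}$.

In case (c), each $f_i$ is weakly sequentially lower semicontinuous. Hence $F(x^k)\succeq F(\bar x)$ and $\eta_k\to0$. Fix $x\in\Omega$. By \eqref{minor}, there is an index $i$ such that
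\[
f_i(x^k)-\frac{\lambda_k}{2}\|x^k-x\|^2\le f_i(x)+\eta_k
\]
along a subsequence converging weakly to $\bar x$. The function $f_i-\frac\rho2\|\cdot-x\|^2$ is weakly sequentially lower semicontinuous, so
\[
\max_{i\in\I}\{f_i(x)-f_i(\bar x)\}\ge-\frac\rho2\|x-\bar x\|^2.
\]
This holds for all $x\in\Omega$, and Proposition~\ref{prop:calc}(b) gives $\sigma(\bar x)\le s$ for every $s>0$.

In case (d), the sets $\Omega_k$ are closed and convex, so they contain $\bar x$. If $\bar x$ is a weak Pareto point, it is critical by Proposition~\ref{prop:calc}(b). Otherwise there are $z\in\Omega$ and $\delta>0$ with $F\preceq F(\bar x)$ on $B[z,\delta]$, and we adapt an argument of Moreau \cite{Moreau}. For $d_k>0$, put $n:=(x^k-x^{k+1})/d_k$ and $t:=d_k/(d_k+\delta)$. The point
\[
(1-t)x^k+tz=(1-t)x^{k+1}+t(z+\delta n)
\]
lies in $\Omega$ by its first expression, and then in $\Omega_{k+1}$ by its second. By \eqref{proj}, $\langle n,z+\delta n-x^{k+1}\rangle\le0$. Therefore
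\[
2\delta d_k\le\|x^k-z\|^2-\|x^{k+1}-z\|^2.
\]
Thus $\sum d_k<\infty$, and case (a) applies.
\end{proof}

The condition $\sum1/\lambda_k=\infty$ cannot be weakened. For $f(x)=e^x$ on $\R$ we have $0<x^k-x^{k+1}\le e^{x^0}/\lambda_k$, so the iterates converge to a noncritical point whenever the series converges.

The next example shows that the threshold in (c) is exact. With $\rho=0$ and a constant added to $f$, it satisfies all the hypotheses of \cite[Theorem~5]{source} and violates its conclusion.

\begin{example}\label{ex}
\emph{Let $0\le\rho<\lambda$, $m=1$ and $\Omega=\HH=L^2(\R)$. There is a coercive function $f$ such that $f-\frac\rho2\|\cdot\|^2$ is Lipschitz and weakly sequentially lower semicontinuous, and the PPA with $\lambda_k\equiv\lambda$ has a sequence of noncritical iterates converging weakly to $0$, although $f$ is analytic near $0$ and $\nabla f(0)\ne0$.}

Put $\gamma(t):=(2/\pi)^{1/4}e^{-(\cdot-t)^2}$. This map is smooth, $\langle\gamma(s),\gamma(t)\rangle=e^{-(s-t)^2/2}$, and $\gamma(t)\wto0$ as $t\to\infty$. Let $L:=\rho+2\lambda$. Choose $\eta\in(0,\lambda/2)$ and $p\in\HH$ with $0<\|p\|\le1/4$ so small that
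\begin{equation}\label{small}
\frac\rho2+\eta<\frac\lambda2(1-\|p\|)^2-L\|p\|.
\end{equation}
Define $f:=\frac\rho2\|\cdot\|^2+\min\{\psi_1,\psi_2\}$, where
\[
\psi_1(x):=\inf_{t\ge0}\{\eta e^{-t}+L\|x-\gamma(t)\|\},\qquad\psi_2(x):=L\|x-p\|-L\|p\|.
\]
Both functions are coercive and $L$-Lipschitz, and $\psi_2$ is convex.

Let $z^j\wto z$, and let $t_j$ attain $\psi_1(z^j)$ up to $1/j$. Along a subsequence on which $t_j$ converges, $\liminf\psi_1(z^j)\ge\psi_1(z)$. Along one on which $t_j\to\infty$, we get $\liminf\psi_1(z^j)\ge L\|z\|\ge\psi_2(z)$. Hence $\min\{\psi_1,\psi_2\}$ is weakly sequentially lower semicontinuous. In particular $f$ attains its minimum, so the completeness assumption of \cite{source} holds. Since $\psi_1(0)=L>\psi_2(0)$, the function $f$ is analytic near $0$, with $\nabla f(0)=-Lp/\|p\|$.

Consider a step from $\gamma(s)$, $s\ge0$. The convex function $q:=\frac\rho2\|\cdot\|^2+\frac\lambda2\|\cdot-\gamma(s)\|^2$ satisfies $\|\nabla q\|\le L$ on the unit ball. Thus $q(x)+L\|x-z\|\ge q(z)$ for all $x\in\HH$ and $\|z\|\le1$. The infimum of the subproblem is therefore the smaller of $q(p)-L\|p\|$ and $\inf_{t\ge0}\Theta(t)$, where
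\[
\Theta(t):=\eta e^{-t}+q(\gamma(t))=\frac\rho2+\eta e^{-t}+\lambda\big(1-e^{-(t-s)^2/2}\big).
\]
By \eqref{small}, $\Theta(s)<q(p)-L\|p\|$. Also $\Theta'<0$ on $[0,s]$ and $\Theta(s)<\Theta(\infty)$. So $\Theta$ has a minimizer $t>s$, and $\gamma(t)$ solves the subproblem. The equation $\Theta'(t)=0$ gives $\eta e^{-t}\le\lambda(t-s)$. We obtain iterates $x^k=\gamma(t_k)$ with $t_k\uparrow\infty$, whence $x^k\wto0$.

It remains to check that no $\gamma(s)$ is critical. At this point $\psi_1\le\eta<L/2\le\psi_2$. Since $\|\gamma(t)-\gamma(s)\|\ge\frac12\min\{1,|t-s|\}$ and $\eta<L/2$, the infimum defining $\psi_1(x)$ is attained at a parameter $t$ tending to $s$ as $x\to\gamma(s)$. Testing $\psi_1(x+\tau\gamma'(s))$ with the parameter $t+\tau$ bounds the Clarke directional derivative:
\[
\psi_1^\circ(\gamma(s);\gamma'(s))\le-\eta e^{-s}<0.
\]
As $\gamma(s)\perp\gamma'(s)$, we conclude that $0\notin\partial^Cf(\gamma(s))$.
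\end{example}

\subsection{Fredholm-analytic case}

To pass from weak to norm convergence we use the following condition at $\bar x$.
\begin{itemize}
\item[(S)] All $\partial^Mf_i$ are pseudomonotone, and every multiplier $\mu$ at $\bar x$ has $\mu_i>0$ for some $i$ with $\partial^Mf_i$ of type $(S_+)$.
\end{itemize}
It holds at every point if all $\partial^Mf_i$ are of type $(S_+)$. Here is the main result.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by the Algorithm with arbitrary $\lambda_k$ and $\varepsilon^k$. Let $\bar x$ be a weak cluster point at which $(F,\Omega)$ is Fredholm-analytic. Assume that {\rm(S)} holds at $\bar x$, or that $\bar x$ is a norm cluster point. Then $x^k\to\bar x$ in norm and, with $\theta$ from Theorem~\ref{thm:LS},
\begin{equation}\label{length}
\sum_{j\ge k}\|x^{j+1}-x^j\|\le C_1\sum_{i\in\I}\big(f_i(x^k)-f_i(\bar x)\big)^{1-\theta}
\end{equation}
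for all large $k$. The constants $C_1$ and $\theta$ depend only on $F$, $\Omega$ and $\bar x$. If $\sum1/\lambda_k=\infty$, then $\bar x$ is Pareto critical.
\end{theorem}
\begin{proof}
\emph{Step}~1 (\emph{$\bar x$ is a norm cluster point}). Assume (S). Then $F$ is bounded on bounded sets, so $\{F(x^k)\}$ is bounded below and Proposition~\ref{prop:alt} applies. In alternative (ii) the sequence converges in norm, necessarily to $\bar x$. In alternative (i), take a subsequence along which $z^k\wto\bar x$ and the weights realizing $\sigma(z^k)$ converge. By Lemma~\ref{lem:limit}, their limit is a multiplier at $\bar x$. By (S) and the same lemma, a further subsequence of $\{z^k\}$, and hence of $\{x^k\}$, converges to $\bar x$ in norm.

\emph{Step}~2 (\emph{one iteration}). By Step~1 and monotonicity, $F(x^k)$ decreases to $F(\bar x)$. Thus
\[
R_k:=\sum_{i\in\I}\big(f_i(x^k)-f_i(\bar x)\big)^{1-\theta}\downarrow0,
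\]
and each summand is nonincreasing in $k$. If $x^k\in B[\bar x,r_1]$, then \eqref{proj} and Corollary~\ref{cor:EB} with $y=F(x^{k+1})$ give
\begin{equation}\label{onestep}
d_k\le C_1(R_k-R_{k+1}).
\end{equation}

\emph{Step}~3 (\emph{finite length}). Choose $l$ with $\|x^l-\bar x\|+C_1R_l\le r_1$. If \eqref{onestep} holds for the indices $l,\dots,k$, then
\[
\|x^{k+1}-\bar x\|\le\|x^l-\bar x\|+C_1(R_l-R_{k+1})\le r_1,
\]
so it holds for $k+1$ as well. Summation gives \eqref{length} for all $k\ge l$. The sequence is therefore Cauchy, and its limit is $\bar x$. The last assertion is Theorem~\ref{thm:cluster}(a).
\end{proof}

When no objective can be given zero weight at the limit, the rates known for one objective carry over.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\{\lambda_k\}$ be bounded, and let every multiplier at $\bar x$ have positive entries. Suppose also that $N(x;\Omega)\subset\R_+\partial^Cf_0(x)$ for $x\in\Omega$ near $\bar x$, as is the case if $\bar x\in\operatorname{int}\Omega$. Then $\|x^k-\bar x\|=O(q^k)$ for some $q\in(0,1)$ if $\theta=1/2$, and $\|x^k-\bar x\|=O(k^{-(1-\theta)/(2\theta-1)})$ if $\theta>1/2$.
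\end{corollary}
\begin{proof}
By \eqref{slope}, $\sigma(x^{k+1})\to0$. By Lemma~\ref{lem:limit}, every cluster point of the weights realizing $\sigma(x^{k+1})$ is a multiplier. Their entries are thus eventually bounded away from zero. Now \eqref{LS} with $J=\{0,\dots,m\}$, \eqref{slope} and \eqref{onestep} give
\[
R_{k+1}^{\theta/(1-\theta)}\le C\sigma(x^{k+1})\le C(R_k-R_{k+1})
\]
for large $k$. This recursion implies the stated rates for $R_k$; see the proof of \cite[Theorem~2]{AB}. It remains to use \eqref{length}.
\end{proof}

The hypotheses of Theorem~\ref{thm:main} can often be checked without knowing $\bar x$. Say that a functional is \emph{of G\aa rding type} if it has the form $\frac12\langle Tx,x\rangle+b(x)$, where $T$ is bounded, self-adjoint and coercive, and $b$ is real analytic with completely continuous gradient. An example is $\int_O(\frac12|\nabla u|^2+W(u))$ on $H^1_0(O)$, where $O\subset\R^3$ is a bounded domain and $W$ is any polynomial of degree at most five.

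\begin{corollary}
Let $P:\HH\to\R^n$ be bounded, linear and onto, and let
\[
f_i(x)=\max_{1\le l\le l_i}a_{il}(x)+p_i(Px),\qquad i\in\I,
\]
with $a_{il}$ of G\aa rding type and $p_i$ locally Lipschitz and definable. Let $\Omega$ be $P^{-1}(D)$, or its intersection with a closed ball, where $D\subset\R^n$ is closed, convex and definable. Then every sequence generated by the Algorithm either satisfies $\|x^k\|\to\infty$, or has finite length and converges in norm. The limit is Pareto critical if $\sum1/\lambda_k=\infty$.
\end{corollary}
\begin{proof}
Let the components of $A$ be the $a_{il}$, the squared distance to the center of the ball if there is one, and $P$. Then (F1) and (F2) hold with $K=\R_+^{N-n}\times\R^n$. If $\nu=(\nu',\nu'')\in K\setminus\{0\}$ and $A'(\bar x)^*\nu=0$, then $\nu'\ne0$ because $P^*$ is injective. The derivative of a completely continuous map is compact. Hence the Hessian in (F3) is the sum of a coercive and a compact operator, and so it is Fredholm.

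Let $z^j\wto z$ and $u^j\in\partial^Mf_i(z^j)$. Then $u^j$ is a convex combination of the $\nabla a_{il}(z^j)$ plus a bounded vector in the range of $P^*$. Therefore $\langle u^j,z^j-z\rangle\ge c'\|z^j-z\|^2+o(1)$ with some $c'>0$, and $\partial^Mf_i$ is of type $(S_+)$. Unless $\|x^k\|\to\infty$, the sequence has a weak cluster point, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
One coercive objective can be enough. Let $\Omega=\HH$ and $F=(b,\|\cdot\|^2)$, where $b$ is analytic with completely continuous gradient. If $\nabla b(\bar x)\ne0$, then every multiplier at $\bar x$ has $\mu_2>0$, so (F3) and (S) hold. Any weak cluster point with $\nabla b(\bar x)\ne0$ is thus the norm limit of the entire sequence.
\end{remark}

\begin{remark}
Neither the compactness assumption nor the Fredholm assumption can be removed from Theorem~\ref{thm:main}. For the former, observe that Example~\ref{ex} is Fredholm-analytic at its weak limit.

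For the latter, take $f(x)=\frac12\sum_n4^{-n}x_n^2$ on $\ell^2$; such forms are known to violate the \L ojasiewicz inequality \cite{HJ}. With $\lambda_k\equiv1$ and $x^0=(1/n)_n$, the iterates $x_n^k=n^{-1}(1+4^{-n})^{-k}$ converge to $0$ in norm. However, $d_k\ge4^{-n}e^{-2}/n$ for $4^n\le k<2\cdot4^n$, so their length is infinite.

Finally, in Theorem~\ref{thm:LS} it is not enough that each objective has a Fredholm Hessian. The two functions $f(x)\pm(t+\|x\|^2)$ on $\R\times\ell^2$ have this property. Yet for any fixed small $\tau>0$, inequality \eqref{LS} at the origin with $\mu=(1,1)$ fails at the points $(-\tau^2,\tau e_n)$ for large $n$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{APO} H.~C.~F. Apolin\'ario, E.~A. Papa Quiroz and P.~R. Oliveira, A scalarization proximal point method for quasiconvex multiobjective minimization, \emph{J. Global Optim.} 64 (2016), 79--96.

\bibitem{AB} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009), 5--16.

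\bibitem{source} G.~C. Bento, J.~X. Cruz Neto, J.~O. Lopes, B.~S. Mordukhovich and P.~R. Silva Filho, A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces, arXiv:2403.09922.

\bibitem{sequel} G.~C. Bento, J.~X. Cruz Neto, J.~O. Lopes, B.~S. Mordukhovich and P.~R. Silva Filho, Regularized multiobjective optimization with directionally Lipschitzian data, arXiv:2511.16336.

\bibitem{B18} G.~C. Bento, J.~X. Cruz Neto, G. L\'opez, A. Soubeyran and J.~C.~O. Souza, The proximal point method for locally Lipschitz functions in multiobjective optimization with application to the compromise problem, \emph{SIAM J. Optim.} 28 (2018), 1104--1120.

\bibitem{BFS} G.~C. Bento, O.~P. Ferreira and V.~L. Sousa Junior, Proximal point method for a special class of nonconvex multiobjective optimization functions, arXiv:1504.00424.

\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, \emph{SIAM J. Optim.} 17 (2007), 1205--1223.

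\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, \emph{SIAM J. Optim.} 18 (2007), 556--572.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity, \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.

\bibitem{BIS} H. Bonnel, A.~N. Iusem and B.~F. Svaiter, Proximal methods in vector optimization, \emph{SIAM J. Optim.} 15 (2005), 953--970.

\bibitem{BH} F.~E. Browder and P. Hess, Nonlinear mappings of monotone type in Banach spaces, \emph{J. Funct. Anal.} 11 (1972), 251--294.

\bibitem{Chill} R. Chill, On the \L ojasiewicz--Simon gradient inequality, \emph{J. Funct. Anal.} 201 (2003), 572--601.

\bibitem{Clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{DD} A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, arXiv:1412.8581.

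\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J.~D. Lee, Stochastic subgradient method converges on tame functions, \emph{Found. Comput. Math.} 20 (2020), 119--154.

\bibitem{Deim} K. Deimling, \emph{Nonlinear Functional Analysis}, Springer, Berlin, 1985.

\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{HJ} A. Haraux and M.~A. Jendoubi, The \L ojasiewicz gradient inequality in the infinite-dimensional Hilbert space framework, \emph{J. Funct. Anal.} 260 (2011), 2826--2842.

\bibitem{Kur} K. Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{MP} B. Merlet and M. Pierre, Convergence to equilibrium for the backward Euler scheme and applications, \emph{Commun. Pure Appl. Anal.} 9 (2010), 685--702.

\bibitem{Mor} B.~S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I}, Springer, Berlin, 2006.

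\bibitem{Moreau} J.-J. Moreau, Un cas de convergence des it\'er\'ees d'une contraction d'un espace hilbertien, \emph{C. R. Acad. Sci. Paris S\'er. A} 286 (1978), 143--144.

\bibitem{Rupp} F. Rupp, On the \L ojasiewicz--Simon gradient inequality on submanifolds, \emph{J. Funct. Anal.} 279 (2020), 108708.

\bibitem{Simon} L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, \emph{Ann. of Math.} 118 (1983), 525--571.

\end{thebibliography}

\end{document}
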